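\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\H}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Excess Shortfall Risk Bound\\ for Learning Regression Models by Bisection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the bisection algorithm of Ramaswamy and Prashanth for learning a regression model with least utility-based shortfall risk (UBSR). Their main theorem bounds the excess UBSR after $T$ rounds linearly in the optimization error, the estimation error and $2^{-T}$. We give a short proof that inspects only the two endpoints of the final interval and uses the optimization guarantee once. The theorem is false in its printed generality, and our argument also supplies the correction. Under the hypotheses used in the original proof, we bound the excess UBSR on the utility scale. The linear bound follows whenever the errors are small. It follows for errors of every size under a growth condition, which we show to be necessary.
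\end{abstract}

\section{Introduction}

A regression model is usually trained to make its mean loss small. When occasional large errors matter, one can replace the mean by a risk measure. Utility-based shortfall risk (UBSR) \cite{follmer} is a natural choice, since it is convex and lets the user decide how heavily to weigh large losses. However, UBSR is not an expectation, so guarantees for empirical risk minimization (ERM) do not apply to it directly.

Ramaswamy and Prashanth \cite{rp} address this with bisection. Each round guesses a risk level, calls a learner for an ordinary expected loss, and halves the search interval according to the estimated UBSR of the resulting model. Their main result, \cite[Theorem 4]{rp}, states that the excess UBSR after $T$ rounds is $O(\rho+\rho'+2^{-T})$, where $\rho$ and $\rho'$ are the errors of the learner and the estimator. The proof has two stages. An induction with three cases keeps the search interval close to the optimal value. A second calculation then converts accuracy of the last level into accuracy of the last model.

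Our main contribution is a proof that needs neither stage. Each endpoint of the final interval comes with a model, and the output is one of these two models. A single chain of inequalities shows that both are nearly optimal. The argument uses no auxiliary results.

Our second contribution is to settle the range of validity of the theorem, which cannot be proved exactly as printed. The original proof takes the optimal UBSR to be nonnegative, and we show that this cannot be dropped. It also applies a slope bound to negative arguments, where that bound need not hold, and the conclusion can indeed fail for large errors. Given a valid initial interval, we prove the linear bound for small errors on every problem. We prove it for all errors on exactly those problems where it is true for a black-box learner. These include all problems with bounded losses, such as the application in \cite[Corollary 1]{rp}.

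\paragraph{Related work.}
The algorithm and the form of the bound are due to \cite{rp}, as is the use of upper and lower slope bounds to pass between expected loss and UBSR. We know of no other proof of that bound. The analysis in \cite{rp} builds on the bisection method of Narasimhan et al.\ \cite{nrsa,nrtkna} for ratio-of-linear classification metrics. For such metrics, Kot{\l}owski and Dembczy\'nski \cite{kd} bound the regret by a cost-sensitive regret at a single level, which is similar in spirit to our single comparison.

In optimization, bisection on the objective value is the textbook method for quasiconvex problems \cite[Section 4.2.5]{bv}, and root finding with inexact oracles is studied in \cite{aravkin}. What we add is the joint treatment of the two final endpoints, the bound on the utility scale, and the exact condition for a linear bound.

Section \ref{sec:ubsr} fixes the notation for UBSR. Section \ref{sec:opt} recalls the algorithm and states the results, which are proved in Section \ref{sec:proofs}. Section \ref{sec:conclusions} concludes.

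\section{Utility-based shortfall risk (UBSR)}
\label{sec:ubsr}

Fix a threshold $\lambda\in\R$ and a function $\ell:\R\to\R$ satisfying the hypothesis of \cite[Theorem 4]{rp}.

\begin{assumption}\label{ass:ell}
$\ell$ is strictly increasing, convex, and Lipschitz with constant $G$.
\end{assumption}

The right derivative $\ell'_+$ is then positive everywhere. We write
\[
u(x)=-\ell(-x)
\]
for the usual utility associated with $\ell$, cf.\ \cite{follmer}. It is concave and strictly increasing.

Let $(X,Y)$ be a random input and target. For a possibly randomized model $g$, define
\[
Z_g=(Y-g(X))^2,\qquad L_g(x)=\E\,\ell(Z_g-x),\qquad R(g)=\inf\{x\in\R: L_g(x)\le\lambda\}.
\]
The number $R(g)$ is the UBSR of the loss of $g$, written $SR_\lambda(Z_g)$ in \cite{rp}. When it is finite, $L_g$ is finite, continuous and strictly decreasing, and therefore
\begin{equation}\label{eq:root}
L_g(R(g))=\lambda .
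\end{equation}

\section{UBSR optimization}
\label{sec:opt}

Let $\H$ be a class of models. As in \cite{rp}, let $h^*$ minimize $R$ over $\H$, and put $R^*=R(h^*)$. Models of infinite UBSR are ruled out by the guarantee \eqref{eq:est} below, so we discard them from $\H$.

\subsection{Bisection for UBSR Minimization}

The data are split into a training sample and a held-out sample, each consisting of $n$ independent copies of $(X,Y)$. The estimate $\widehat R(g)$ is defined like $R(g)$, with the expectation replaced by the held-out average. Algorithm \ref{alg} restates the method of \cite{rp}. The learner is written there as ERM on the training sample, but is treated as a black box in the analysis. We treat it the same way.

\begin{algorithm}[ht]
\caption{The bisection algorithm of \cite{rp}}\label{alg}
\begin{algorithmic}[1]
\STATE Set $g_0=h_0\equiv0$, $\alpha_0=0$ and $\beta_0=\widehat R(h_0)$.
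\FOR{$t=1,\dots,T$}
\STATE Set $\gamma_t=(\alpha_{t-1}+\beta_{t-1})/2$.
\STATE Ask the learner for $g_t\in\H$ that approximately minimizes $g\mapsto L_g(\gamma_t)$.
\STATE Set $(\alpha_t,\beta_t)=(\alpha_{t-1},\gamma_t)$ if $\widehat R(g_t)<\gamma_t$, and $(\alpha_t,\beta_t)=(\gamma_t,\beta_{t-1})$ otherwise.
\ENDFOR
\STATE Output $h_T=g_T$.
\end{algorithmic}
\end{algorithm}

The initialization presupposes the following.

\begin{assumption}\label{ass:init}
$0\le R^*\le R(h_0)<\infty$.
\end{assumption}

These inequalities are used in the base case of the induction in \cite{rp}, although they are not listed in the theorem. They hold if $h_0\in\H$ and $\lambda\le\ell(0)$.

\subsection{Algorithm Analysis}

Let $T\ge1$ and $\rho,\rho'\ge0$. The hypothesis of \cite[Theorem 4]{rp} is that, with probability at least $1-\delta$,
\begin{align}
L_{g_t}(\gamma_t)&\le\inf_{h\in\H}L_h(\gamma_t)+\rho &&(1\le t\le T),\label{eq:opt}\\
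|\widehat R(g_t)-R(g_t)|&\le\rho' &&(0\le t\le T).\label{eq:est}
\end{align}
Its conclusion is that, with probability at least $1-\delta$,
\begin{equation}\label{eq:target}
R(h_T)\le R^*+C_1\rho+C_2\rho'+C_32^{-T}.
\end{equation}
The constants are called absolute in \cite{rp}, but those derived there depend on $\ell$ and $\beta_0$. Here a constant may depend on the problem, meaning $\ell$, $\lambda$, $\H$ and the law of $(X,Y)$. It may not depend on the sample, the learner, $n$, $T$, $\delta$, $\rho$ or $\rho'$.

Our upper bounds hold on every run that satisfies \eqref{eq:opt} and \eqref{eq:est}, and hence with probability at least $1-\delta$. They are stated in terms of the total error
\[
\eps=\rho+2G\rho'+G|\beta_0|2^{-T}.
\]

\begin{theorem}\label{thm:utility}
Under Assumptions \ref{ass:ell} and \ref{ass:init}, every run satisfying \eqref{eq:opt} and \eqref{eq:est} has
\[
u(R(h_T))-u(R^*)\le\eps .
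\]
\end{theorem}
\begin{proof}
Given in Section \ref{pf:utility}.
\end{proof}

Removing $u$ gives the theorem of \cite{rp}, in corrected form.

\begin{theorem}\label{thm:linear}
In the setting of Theorem \ref{thm:utility}, we have $R(h_T)-R^*\le C\eps$ in each of the following cases.
\begin{enumerate}
\item[(i)] For some $U>0$, we have $\ell'_+(x)\ge U$ for all real $x\ge-\sup_{h\in\H}R(h)$. Here $C=1/U$.
\item[(ii)] The total error satisfies $\eps\le c$, where $c=u(R^*+1)-u(R^*)>0$. Here $C=1/c$.
\item[(iii)] There is a constant $K$ such that
\begin{equation}\label{eq:growth}
R(h)\le K(1+\E Z_h)\quad\text{for all }h\in\H .
\end{equation}
Here $C$ depends only on $\ell$, $G$, $\lambda$, $R^*$, $R(h_0)$ and $K$.
\end{enumerate}
In each case, \eqref{eq:target} holds with $C_1=C$, $C_2=3GC$ and $C_3=GR(h_0)C$.
\end{theorem}
\begin{proof}
Given in Section \ref{pf:linear}.
\end{proof}

Case (i) covers every $\ell$ when the losses are uniformly bounded, and every $\H$ when $\inf\ell'_+>0$. Case (ii) puts no further restriction on the problem, so it recovers every convergence rate that \eqref{eq:target} gives as the errors tend to zero. The next result shows that case (iii) cannot be extended. It plays no part in the proofs of the upper bounds.

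\begin{theorem}\label{thm:necessary}
Let Assumption \ref{ass:ell} hold.
\begin{enumerate}
\item[(a)] Suppose a problem satisfies Assumption \ref{ass:init} and admits constants for which \eqref{eq:opt} and \eqref{eq:est} imply \eqref{eq:target}, whatever the learner. Then it satisfies \eqref{eq:growth}.
\item[(b)] Some problem satisfying Assumption \ref{ass:init} admits no such constants, even if the learner must return an exact empirical minimizer.
\item[(c)] Some problem with bounded losses, $h_0\in\H$ and $R^*<0$ admits no such constants, even if $\rho=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Given in Section \ref{pf:necessary}.
\end{proof}

\begin{remark}[Comparison to the existing bound]
The proof in \cite{rp} takes $U=\ell'(0)$ as a lower bound on the slope of $\ell$. This is valid on $[0,\infty)$, but it is applied at arguments such as $Z_g-\gamma_t$, which can be negative. If that slope bound is granted, Section \ref{pf:utility} applies word for word with $u(x)=Ux$ and is by itself a complete proof of \eqref{eq:target}. With $\kappa=G/U\ge1$ and $\beta_0\ge0$, the coefficients of $(\rho,\rho',2^{-T})$ are then
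\[
\Big(\frac1U,\ 2\kappa,\ \kappa\beta_0\Big)\ \text{ here},\qquad
\Big(\frac{2+\kappa}{U},\ (1+\kappa)\kappa,\ (1+\kappa)\beta_0\Big)\ \text{ in \cite{rp}}.
\]
Thus the shorter argument loses nothing in the constants.
\end{remark}

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:utility}}
\label{pf:utility}

\begin{proof}
Let $h\in\H$ and $x\le y$. Since $Z_h\ge0$ and $\ell$ is convex, the increment $\ell(Z_h-x)-\ell(Z_h-y)$ is at least $\ell(-x)-\ell(-y)$. It is also at most $G(y-x)$. Taking expectations gives
\begin{equation}\label{eq:slope}
u(y)-u(x)\le L_h(x)-L_h(y)\le G(y-x).
\end{equation}

Widen the final interval by setting
\[
a=\alpha_T-\rho',\qquad b=\alpha_T+|\beta_0|2^{-T}+\rho' .
\]
Then $a\le\alpha_T\le b$, $\ \beta_T+\rho'\le b$ and $\eps=\rho+G(b-a)$.

Let $f$ be the model from the last round that set the endpoint $\beta$, with $f=h_0$ if there is no such round. Let $g$ be the model from the last round that set the endpoint $\alpha$, with $g=h^*$ if there is no such round. Then $h_T\in\{f,g\}$, and
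\begin{equation}\label{eq:ends}
R^*\le R(f)\le b,\qquad a\le R(g),\qquad L_g(\alpha_T)\le L_{h^*}(\alpha_T)+\rho .
\end{equation}
Indeed, $\widehat R(f)\le\beta_T$, while $g$ was learned at level $\alpha_T$ and has $\widehat R(g)\ge\alpha_T$, so \eqref{eq:opt} and \eqref{eq:est} apply. In the default case $g=h^*$, the claims about $g$ follow from $\alpha_T=0\le R^*$.

Now apply the lower bound in \eqref{eq:slope} to $g$ on $[a,R(g)]$ and to $h^*$ on $[R^*,b]$, recalling \eqref{eq:root}. Then use the upper bound to move both arguments to $\alpha_T$:
\begin{align*}
\big[u(R(g))-u(a)\big]+\big[u(b)-u(R^*)\big]
&\le\big[L_g(a)-\lambda\big]+\big[\lambda-L_{h^*}(b)\big]\\
&\le L_g(\alpha_T)-L_{h^*}(\alpha_T)+G(b-a)\\
&\le\eps .
\end{align*}
The left side is at least $u(R(g))-u(R^*)$, because $a\le b$. It is also at least $u(R(f))-u(R^*)$, because $a\le R(g)$ and $R(f)\le b$. Hence both $f$ and $g$ satisfy the claimed bound.
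\end{proof}

\subsection{Proof of Theorem \ref{thm:linear}}
\label{pf:linear}

\begin{proof}
Put $d=R(h_T)-R^*\ge0$. Theorem \ref{thm:utility} says that $u(R^*+d)-u(R^*)\le\eps$.

(i) The slope of $u$ on $[R^*,R^*+d]$ is at least $U$, so $Ud\le\eps$.

(ii) Since $u$ is strictly increasing, $\eps\le c$ forces $d\le1$. Concavity then gives $cd\le u(R^*+d)-u(R^*)\le\eps$.

(iii) By (ii), we may assume $\eps>c$, and it then suffices to show $R(h_T)=O(1+\eps)$. The tangent to $\ell$ at $0$, together with \eqref{eq:opt}, \eqref{eq:root} and \eqref{eq:slope}, gives
\[
\ell(0)+\ell'_+(0)\,(\E Z_{h_T}-\gamma_T)\le L_{h_T}(\gamma_T)\le L_{h^*}(\gamma_T)+\rho\le\lambda+G|\gamma_T-R^*|+\rho .
\]
As $|\gamma_T|\le|\beta_0|\le R(h_0)+\rho'$, we get $\E Z_{h_T}=O(1+\eps)$, and \eqref{eq:growth} finishes this case. The implied constants depend only on the quantities listed in the statement.

Finally, $|\beta_0|\le R(h_0)+\rho'$ also gives $\eps\le\rho+3G\rho'+GR(h_0)2^{-T}$, which yields \eqref{eq:target}.
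\end{proof}

\begin{remark}[Two small changes to the algorithm]
Suppose the algorithm outputs $f$, the last model to pass the test in line 5, as is customary in bisection. Section \ref{pf:utility} covers this output too. Moreover, $R(f)\le\beta_T+\rho'\le R(h_0)+2\rho'=O(1+\eps)$. So the proof of (iii) gives \eqref{eq:target} for this variant without condition \eqref{eq:growth}.

Also, Section \ref{pf:utility} uses $R^*\ge0$ only in the form $\alpha_0\le R^*$. The choice $\alpha_0=-\ell^{-1}(\lambda)$ always satisfies this, since $\ell(-R^*)\le L_{h^*}(R^*)=\lambda$. With this choice, Theorem \ref{thm:utility} holds for either sign of $R^*$, with $|\beta_0-\alpha_0|$ in place of $|\beta_0|$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:necessary}}
\label{pf:necessary}

\begin{proof}
Consider a learner that returns the same model $g\in\H$ in every round. For any $\rho'>0$, we have $L_g(R(g)-\rho')>\lambda>L_g(R(g)+\rho')$. By the law of large numbers, the held-out averages satisfy the same inequalities with probability tending to one. The same is true for $h_0$. So \eqref{eq:est} holds with probability at least $1/2$ once $n$ is large. Furthermore, for all $h\in\H$ and $x\in\R$,
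\[
L_g(x)\le\ell(-x)+G\,\E Z_g\le L_h(x)+G\,\E Z_g ,
\]
so \eqref{eq:opt} holds with $\rho=G\,\E Z_g$.

(a) Apply \eqref{eq:target} to this learner with $\rho'=1$, $T=1$ and $\delta=1/2$. It gives
\[
R(g)\le R^*+C_1G\,\E Z_g+C_2+C_3/2\quad\text{for every }g\in\H,
\]
which implies \eqref{eq:growth}.

(b) Let $\ell(x)=e^x$ for $x\le0$ and $\ell(x)=1+x$ for $x>0$, and let $\lambda=1$. Let $X$ be uniform on $[0,1]$, let $Y=1$, and let $\H$ contain all models with finite mean loss. Then $G=1$, $R^*=0$ and $R(h_0)=1$. For an integer $k\ge1$, define $f_k(x)=1+\sqrt{2k}$ for $x\le1/k$, and $f_k(x)=1$ otherwise. We have
\[
\E Z_{f_k}=2,\qquad L_{f_k}(k)\ge\frac{1+k}{k}>\lambda,\qquad\text{and so}\qquad R(f_k)>k .
\]
Reset $f_k$ to $1$ at the training inputs. The resulting model has zero training loss, so it is an exact empirical minimizer at every level. The law of its loss is unchanged, and almost surely so are its held-out losses. For large $n$, a learner that returns it therefore meets \eqref{eq:opt} and \eqref{eq:est} with $\rho=2$, $\rho'=1$ and $\delta=1/2$. Yet $R(h_T)>k$ for every $T$, and $k$ is arbitrary.

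(c) Let $\ell(x)=x+4\max(x-4,0)$ and $\lambda=4$. Let $X$ be uniform on $[0,1]$ and $Y=3$. Let $\H$ consist of the mixtures of three models: $h_0$, whose loss is $9$; a model $f$ whose loss is $3$; and a model $g$ whose loss is $0$ or $4$ with equal probability. Solving \eqref{eq:root} gives $\beta_0=R(h_0)=5$, $R(f)=-1$ and $R(g)=-2/3$. Every level $\gamma_t$ is positive, and for $x\ge0$,
\[
L_g(x)=2-x,\qquad L_f(x)=3-x,\qquad L_{h_0}(x)\ge9-x .
\]
Hence always returning $g$ meets \eqref{eq:opt} with $\rho=0$. The excess UBSR is at least $1/3$, although $\rho'$ and $2^{-T}$ can be made arbitrarily small.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

We derived the excess UBSR bound for the bisection algorithm of \cite{rp} from one comparison at the lower endpoint of the final interval. Given a valid initial interval, the bound always holds on the utility scale. It holds on the linear scale for small errors, and it holds there for all errors and all learners exactly when UBSR grows at most linearly with the mean loss over the model class. The upper bounds use no property of the squared loss other than nonnegativity, so they apply unchanged to any nonnegative loss.

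\end{document}
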